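# Mid-Market Pricing Is Asymptotically Minimax Optimal among Truthful Uniform Tariffs for Energy Communities with Bounded Price Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic NEM maximizes the welfare of a net-metered energy community with one tariff for all members, provided the operator knows their utility functions. We ask what one tariff can achieve when these functions are private, members schedule their own consumption, and truthful reporting must be a dominant strategy. Consider one netting period, $H$ members with concave utilities and demand slopes at most $\sigma$, and a spread $\Delta$ between the retail and export rates. We prove that the least worst-case welfare loss is $(1-O(H^{-1/4}))\,H\sigma\Delta^2/8$. The loss per member therefore does not vanish as the community grows. The lower bound covers nonlinear and randomized tariffs with unlimited subsidies. It is asymptotically attained by a fixed mid-market rate with a common quota, which also satisfies the cost-causation principle. For a bounded one-parameter family of linear demands, we also determine exactly when the loss per member can vanish.

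## I. Introduction

An energy community settles with its utility through one meter. Under net energy metering (NEM), net imports are billed at a retail rate and net exports are credited at a lower rate. The community operator needs an internal tariff that recovers this bill and guides consumption. Alahmed and Tong [1] showed that one linear price suffices. Their Dynamic NEM leads self-scheduling members to the social optimum and satisfies six cost-causation axioms.

That price is computed from the members' demand functions, which the operator is assumed to learn. A member who is asked for its demand can move the price by misreporting. Since one member has little influence in a large community, one might expect a small change to the tariff to remove this incentive at a small cost. We show that, in the worst case, no such change exists, and we determine the asymptotic cost exactly.

### A. Related Work

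The cost-causation axioms come from Chakraborty et al. [2]. Extensions of Dynamic NEM to storage and deferrable demand [3], [4] retain a payment function common to all members. Strategic members have been studied through Nash implementation [5] and automated market makers [6]. Those works use equilibrium notions weaker than dominant strategies.

Three lines of work suggest that size should help. First, competitive and envy-free mechanisms are approximately truthful in large markets [7], [8]. Second, exact truthfulness with common prices is nearly optimal for single-unit traders [9] and for linear valuations with known budgets [10]. Third, for general decreasing marginal values, truthful mechanisms are asymptotically efficient when traders may face different prices [11], [12].

Several negative results are also known. Cohen et al. [13] and Feldman and Lai [14] give conflicts between truthfulness, envy-freeness and *exact* efficiency. Goldberg and Hartline [15] bound revenue. Peng [16] and Chen and Peng [17] bound trading volume at a single linear price.

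The closest result is that of Barberà and Jackson [18]. They show that strategy-proof exchange stays inefficient in large economies, under assumptions that include balanced trade and non-bossiness. Non-bossiness means that an agent cannot change the outcomes of others without changing its own, which excludes prices set by losing bids. Our main lower bound needs neither assumption. To our knowledge, it is the first sharp large-market welfare bound for truthful common nonlinear tariffs.

### B. Summary of Results

We use the single-period model of [1] with private utility functions. *Uniform pricing* means that all members optimize against the same payment function, which may be nonlinear and may depend on all reports. We prove the following.

- A rule that we call Mid-Market NEM is truthful, prices uniformly, and satisfies all six axioms. If demand slopes are at most $\sigma$, it loses at most $H\sigma\Delta^2/8$ (Theorem 1).
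- No truthful uniform-pricing mechanism has an asymptotically smaller worst-case loss, even with randomization, subsidies and forced participation (Theorem 2). This is the main result. The constant $1/8$ is approached as both the community and the range of its demands grow.
- Fix any nontrivial symmetric range of linear demands. Profit-neutrality then forces a worst-case loss linear in $H$. Subsidies avoid this exactly when the community can never leave the net-zero zone of Dynamic NEM (Theorem 3).
- If members may depart from their reported demand after the tariff is announced, the bound of Theorem 2 survives manipulation gains of order $1/H$. Dynamic NEM shows that this order is tight (Theorem 4).

The ingredients of Theorem 1 are known. They are the mid-market rate [19], the uniform rationing rule [20], and fixed-price trading [18]. The new tool is Lemma 3, which shows that a common tariff makes many nearly identical members behave like one large strategic member.

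## II. Problem Formulation

The community has members $i\in\mathcal H=\{1,\dots,H\}$ and is considered over one netting period.

### A. Community Resources

As in [1], member $i$ has metered generation $g_i$ and devices with consumption limits. Its utility is additive, strictly concave, strictly increasing and continuously differentiable. The utility and the limits are private.

Let $V_i(z)$ be the member's largest utility at net consumption $z$, with $V_i(z)=-\infty$ if $z$ is infeasible. Its *net demand* at price $\pi$ is
$$\zeta_i(\pi):=\arg\max_z\{V_i(z)-\pi z\}.$$

### B. Community Payments

The retail and export rates satisfy $\pi^+>\pi^->0$. Put $\bar\pi:=(\pi^++\pi^-)/2$ and $\Delta:=\pi^+-\pi^-$. With $z_{\mathcal H}:=\sum_i z_i$, the community pays the utility $C(z_{\mathcal H})$, where
$$C(z):=\bar\pi z+\tfrac{\Delta}{2}|z|.$$
A standalone customer pays $C(z_i)$. We omit the fixed charge, which is passed through equally.

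A member has *price sensitivity at most $\sigma$* if $\zeta_i$ is $\sigma$-Lipschitz on $[\pi^-,\pi^+]$.

### C. Community Pricing Mechanism

A mechanism observes the generation, receives reports $\hat V_1,\dots,\hat V_H$, and selects net consumptions and payments. It may randomize, provided expected payments are finite.

**Definition 1 (Uniform pricing).** A mechanism prices uniformly if it always announces one function $P:\mathbb R\to\mathbb R\cup\{+\infty\}$, each $z_i$ maximizes $\hat V_i(z)-P(z)$, and member $i$ pays $P(z_i)$. The operator may break ties arbitrarily.

This combines the equity axiom of [1] with its requirement that members schedule themselves. It is equivalent to envy-freeness in net consumptions and payments.

**Definition 2 (Truthfulness).** A mechanism is truthful if, whatever the others report, reporting $V_i$ maximizes the expectation of $V_i(z_i)-P(z_i)$.

Here a member who misreports is held to the resulting schedule. This favors the operator and so strengthens the lower bounds. The cost-causation axioms are recalled in Appendix A.

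### D. Community Surplus and Welfare Loss

Welfare is the members' total surplus plus the operator's profit:
$$W:=\sum_i V_i(z_i)-C(z_{\mathcal H}).$$
Let $W^*$ be its maximum, which Dynamic NEM attains when utilities are known. The *loss* of a mechanism is $W^*-\mathbb E W$ under truthful reports.

The *minimax loss* $\mathcal L^*(H)$ is the infimum, over truthful uniform-pricing mechanisms, of the worst-case loss. The worst case ranges over all generation levels and all $H$-member communities with price sensitivities at most $\sigma$.

## III. Mid-Market NEM and the Limits of Truthful Pricing

### A. Truthful Community Pricing

**Mid-Market NEM.** *Let $\bar z_i$ be member $i$'s reported net demand at $\bar\pi$. The operator announces*
$$P(z)=\bar\pi z+\frac{\Delta}{2}\cdot\begin{cases}[z-\lambda]^+, & \sum_i\bar z_i>0,\\ 0,&\sum_i \bar z_i=0,\\ [-z-\lambda]^+, & \sum_i\bar z_i<0.\end{cases}\tag{1}$$
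*The quota $\lambda\ge0$ solves $\sum_i\min\{\bar z_i,\lambda\}=0$ in the first case and $\sum_i\max\{\bar z_i,-\lambda\}=0$ in the third.*

Energy shared inside the community always trades at $\bar\pi$. Members on the long side of the market receive this rate up to the quota and the utility's rate beyond it. Reports never move the internal price.

**Theorem 1 (Truthfulness and cost-causation conformity).** *Mid-Market NEM is truthful, prices uniformly, and satisfies the cost-causation principle. If all price sensitivities are at most $\sigma$, its loss is at most $H\sigma\Delta^2/8$.*

The flat tariff $P(z)=\bar\pi z$ ignores all reports and obeys the same loss bound, but it can run a deficit.

### B. Minimax Optimality

The lower bounds need only one private number per member. Let $\kappa:=\sigma\Delta/2$ and $R>0$. In the family $\mathcal F(R)$, each member has generation $g=(R+1)\kappa$, one device with limits $[0,2g]$, and a private *type* $t\in[-R,R]$. Its utility is
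$$V^t(z)=\bar\pi z+\frac{\sigma\Delta^2}{4}\,\psi\Big(\frac z\kappa-t\Big),\qquad |z|\le g.\tag{2}$$
Here $\psi(r)=-r^2/2$ for $r\le1$. For $r>1$, it is continued by $\psi'(r)=-1-\nu(1-e^{-(r-1)/\nu})$, where $\nu=2\pi^-/\Delta$. Then $-1\le\psi''<0$ and $V^t$ is strictly increasing, so the assumptions of [1] hold.

Between the two NEM rates, net demand is linear:
$$\zeta(\pi)=\kappa t-\sigma(\pi-\bar\pi).$$
If $\bar t$ is the average type, the Dynamic NEM price is $\bar\pi+p\Delta/2$, where
$$p:=\max\{-1,\min\{\bar t,1\}\}.\tag{3}$$
The net-zero zone is $|\bar t|\le1$.

**Theorem 2 (Minimax optimality).** *Let $k\ge85$ be an integer and let $H\ge k^4$. Every truthful uniform-pricing mechanism on $\mathcal F(k^3)$ has worst-case loss at least*
$$\Big(1-\frac{84}{k}\Big)\frac{H\sigma\Delta^2}{8}.\tag{4}$$
*Neither profit-neutrality nor individual rationality is assumed. Consequently,*
$$\Big(1-\frac{84}{\lfloor H^{1/4}\rfloor}\Big)\frac{H\sigma\Delta^2}{8}\le\mathcal L^*(H)\le\frac{H\sigma\Delta^2}{8}.$$

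For fixed $k$, the types stay bounded as $H$ grows, and each member's influence on the Dynamic NEM price tends to zero. Even so, using the reports improves the flat tariff's guarantee by at most a fraction $84/k$.

*Intuition.* Truthfulness determines how a member's surplus changes with its own type. Uniform pricing determines how surplus differs between members with neighboring types. Both relations are standard (see, e.g., [21]). We combine them for a *crowd* of members whose types are separated by tiny random gaps. When the gaps have a harmonic distribution, the error terms telescope. The whole crowd then obeys an approximate version of the incentive constraint of one member.

Now take a crowd of large exporters and a crowd of large importers. Neither can move the tariff much at its own consumption level. The tariff's average slope between them is thus nearly a sum of two terms, one depending on each crowd. The efficient price depends on which crowd's volume is larger, and such a sum cannot track this comparison appreciably better than a constant.

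### C. The Roles of Profit-Neutrality and the Net-Zero Zone

Theorem 2 uses a wide range of types to obtain the sharp constant. A loss linear in $H$ needs much less.

**Theorem 3 (When the loss per member can vanish).** *Fix $R>0$. There are $c>0$ and $H_0$, depending only on $R$, with the following property. For $H\ge H_0$, a truthful uniform-pricing mechanism has worst-case loss at least $cH\sigma\Delta^2$ on $\mathcal F(R)$ if either*

1. *it is profit-neutral in expectation at every profile, or*
2. *$R>1$.*

*If $R\le1$, then for every $H$ some subsidized truthful uniform-pricing mechanism has zero loss on $\mathcal F(R)$.*

The second case also applies to markets without a grid.

**Corollary 1 (Large auctions).** *Consider auctions of a fixed supply of one divisible good to $3H$ bidders. There is a fixed family of uniformly Lipschitz, increasing, concave valuations on a fixed interval, and a supply proportional to $H$, for which every truthful envy-free auction has worst-case welfare loss $\Omega(H)$. Randomization, subsidies and unsold supply are allowed.*

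### D. Approximate Truthfulness without Commitment

In [1], members choose their consumption after the price is announced. A member could then misreport and afterwards consume as it likes. Call a mechanism *$\varepsilon$-truthful without commitment* if, whatever the others report, no misreport raises $\mathbb E\sup_z\{V_i(z)-P(z)\}$ by more than $\varepsilon$.

**Theorem 4 (Robustness).** *Let $k\ge85$ be an integer and let $H\ge k^4$. On $\mathcal F(k^3)$, bound (4) holds for every uniform-pricing mechanism that is $\varepsilon$-truthful without commitment with $\varepsilon\le k^3\sigma\Delta^2/H$. On the same family, Dynamic NEM has zero loss and is $\varepsilon$-truthful without commitment with $\varepsilon=k^6\sigma\Delta^2/H$.*

For fixed $k$, reducing this $O(1/H)$ manipulation gain to $o(1/H)$ therefore raises the worst-case loss from zero to at least (4).

## IV. Numerical Example

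Let the retail and export rates be 0.40 and 0.10 dollars per kWh. Three members have linear net demands with $\sigma=10$ and $\bar z=(12,2,-9)$ kWh. Dynamic NEM announces the retail rate. Mid-Market NEM sets $\lambda=7$. Gains in the table are measured against standalone NEM.

| Mechanism | Net consumption (kWh) | Payments (dollars) | Surplus gains (dollars) |
|---|---|---|---|
| Dynamic NEM | 10.5, 0.5, −10.5 | 4.20, 0.20, −4.20 | 0, 0, 2.70 |
| Mid-Market NEM | 10.5, 2, −9 | 3.15, 0.50, −2.25 | 1.05, 0.1875, 1.2375 |

Mid-Market NEM loses 0.225 dollars, against the bound of 0.3375 from Theorem 1.

Under Dynamic NEM, the first member could shift its reported demand down by 2 kWh. The price would fall to 0.35. The member would gain about 0.34 dollars even if held to its new schedule of 9 kWh.

## V. Conclusion

With known utilities, one tariff can make an energy community socially optimal. With private utilities of bounded price sensitivity and dominant-strategy reporting, the best worst-case guarantee of one tariff is asymptotically that of the mid-market rate. A common quota attains this guarantee and satisfies the cost-causation principle.

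The lower bounds are asymptotic worst-case statements, and their error terms are not optimized. Theorems 2 and 3 use exact truthfulness and profiles with extremely close types. Theorem 4 tolerates approximate truthfulness, but only when schedules are not binding. We make no claim about average performance under a known distribution of types.

## References

[1] A. S. Alahmed and L. Tong, "Achieving social optimality for energy communities via dynamic NEM pricing," arXiv:2211.09360, 2022.

[2] P. Chakraborty, E. Baeyens, P. P. Khargonekar, K. Poolla, and P. Varaiya, "Analysis of solar energy aggregation under various billing mechanisms," *IEEE Trans. Smart Grid*, 2019.

[3] A. S. Alahmed and L. Tong, "Dynamic net metering for energy communities," arXiv:2306.13677, 2023.

[4] M. Jeon, L. Tong, and Q. Zhao, "Threshold pricing for distributed scheduling of flexible demands in energy communities," arXiv:2608.27174, 2026.

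[5] X. Wei and A. Anastasopoulos, "Mechanism design for demand management in energy communities," arXiv:2012.00952, 2020.

[6] M. Fabi, V. Nadkarni, L. Leone, and M. X. V. Ferreira, "Automated market making for energy sharing," arXiv:2512.24432.

[7] D. J. Roberts and A. Postlewaite, "The incentives for price-taking behavior in large exchange economies," *Econometrica*, 1976.

[8] E. M. Azevedo and E. Budish, "Strategy-proofness in the large," *Rev. Econ. Stud.*, 2019.

[9] R. P. McAfee, "A dominant strategy double auction," *J. Econ. Theory*, 1992.

[10] S. Brânzei, A. Filos-Ratsikas, P. B. Miltersen, and Y. Zeng, "Walrasian pricing in multi-unit auctions," arXiv:1602.08719, 2016.

[11] E. Segal-Halevi, A. Hassidim, and Y. Aumann, "MUDA: A truthful multi-unit double-auction mechanism," *Proc. AAAI*, 2018.

[12] S. Loertscher and C. Mezzetti, "A dominant strategy double clock auction with estimation-based tâtonnement," *Theoretical Economics*, 2021.

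[13] E. Cohen, M. Feldman, A. Fiat, H. Kaplan, and S. Olonetsky, "Truth and envy in capacitated allocation games," arXiv:1003.5326, 2010.

[14] M. Feldman and J. Lai, "Mechanisms and impossibilities for truthful, envy-free allocations," *Proc. SAGT*, 2012.

[15] A. V. Goldberg and J. D. Hartline, "Envy-free auctions for digital goods," *Proc. ACM EC*, 2003.

[16] Z. Peng, "Uniform-price mechanism design for automated market makers," arXiv:2610.23547, 2026.

[17] J. Chen and Z. Peng, "Uniform-price mechanism design for AMMs with optimal volume guarantees," arXiv:2612.39522, 2026.

[18] S. Barberà and M. O. Jackson, "Strategy-proof exchange," *Econometrica*, 1995.

[19] C. Long, J. Wu, C. Zhang, L. Thomas, M. Cheng, and N. Jenkins, "Peer-to-peer energy trading in a community microgrid," *Proc. IEEE PES General Meeting*, 2017.

[20] Y. Sprumont, "The division problem with single-peaked preferences: A characterization of the uniform allocation rule," *Econometrica*, 1991.

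[21] N. R. Devanur, J. D. Hartline, and Q. Yan, "Envy freedom and prior-free mechanism design," arXiv:1212.3741, 2012.

[22] T. Groves, "Incentives in teams," *Econometrica*, 1973.

## Appendix A: Cost-Causation Axioms

Write $P_i$ for member $i$'s payment. The principle of [1], [2] consists of six conditions.

1. *Individual rationality:* $V_i(z_i)-P_i\ge\max_z\{V_i(z)-C(z)\}$.
2. *Profit-neutrality:* $\sum_iP_i=C(z_{\mathcal H})$.
3. *Equity:* $z_i=z_j$ implies $P_i=P_j$.
4. *Monotonicity:* $z_iz_j\ge0$ and $|z_i|\ge|z_j|$ imply $|P_i|\ge|P_j|$.
5. *Cost causation:* $z_i>0$ implies $P_i>0$.
6. *Cost mitigation:* $z_i<0$ implies $P_i<0$.

## Appendix B: Proofs

### A. Proof of Theorem 1

Define member $i$'s *allotment* $q_i$ as $\min\{\bar z_i,\lambda\}$, $\bar z_i$ or $\max\{\bar z_i,-\lambda\}$ in the three cases of (1). Allotments always sum to zero.

By symmetry, assume $\sum_i\bar z_i\ge0$, and take $\lambda=\infty$ if the sum is zero. If the sum is positive, $\sum_i\min\{\bar z_i,\lambda\}$ is continuous and strictly increasing for $\lambda\in[0,\max_i\bar z_i]$. It starts nonpositive and ends positive, so the quota exists and is unique.

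By concavity, member $i$ chooses $z_i=\bar z_i$ if $\bar z_i\le\lambda$, and $z_i=\max\{\lambda,\zeta_i(\pi^+)\}$ otherwise. Hence
$$\zeta_i(\pi^+)\le z_i\le\bar z_i,\qquad z_i\ge q_i,\qquad P(z_i)=\bar\pi z_i+\tfrac\Delta2|z_i-q_i|.\tag{5}$$
The last identity holds in all three cases of (1).

*Axioms.* Since $P\le C$ pointwise, Axiom 1 holds. By (5), $z_{\mathcal H}=\sum_i|z_i-q_i|\ge0$. Thus $\sum_iP(z_i)=\pi^+z_{\mathcal H}=C(z_{\mathcal H})$, which is Axiom 2. Axioms 3–6 hold because $P$ is common to all members, strictly increasing, and zero at zero.

*Truthfulness.* Suppose a misreport gives member $i$ net consumption $z'$ and allotment $q_i'$. It then pays $\bar\pi z'+\frac\Delta2|z'-q_i'|$.

If $\bar z_i\le\lambda$, truth-telling already gives $\max_z\{V_i(z)-\bar\pi z\}$, so the misreport cannot help.

If $\bar z_i>\lambda$, we claim that $q_i'\le\lambda$. Suppose not. If the new reports have a positive sum, the new quota is at least $q_i'>\lambda$. Otherwise every other member $j$ has $q_j'\ge\bar z_j$. In both cases $q_j'\ge q_j$ for all $j\ne i$, while $q_i'>q_i$. This is impossible because allotments sum to zero.

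Therefore $|z'-q_i'|\ge[z'-\lambda]^+$, and the member pays at least $P(z')$. Its truthful outcome maximizes $V_i-P$, so again it cannot gain.

*Loss.* Let $S_i(\pi):=\max_z\{V_i(z)-\pi z\}$, so that $S_i'=-\zeta_i$. Since $C(z)\ge\pi^+z$, we have $W^*\le\sum_iS_i(\pi^+)$. By $z_{\mathcal H}\ge0$, (5) and concavity,
$$W=\sum_i[V_i(z_i)-\pi^+z_i]\ge\sum_i[V_i(\bar z_i)-\pi^+\bar z_i]=\sum_i\Big[S_i(\bar\pi)-\tfrac\Delta2\bar z_i\Big].$$
It follows that
$$W^*-W\le\sum_i\int_{\bar\pi}^{\pi^+}\big(\zeta_i(\bar\pi)-\zeta_i(\pi)\big)\,d\pi\le\frac{H\sigma\Delta^2}{8}.$$
The same computation with $z_i=\bar z_i$ covers the flat tariff. ∎

### B. Proof of Theorem 2

Fix a uniform-pricing mechanism on $\mathcal F(R)$. Write its worst-case loss as $\ell^2H\sigma\Delta^2/8$ with $\ell\ge0$. From now on, money is measured in units of $\sigma\Delta^2/4$, so the loss at every profile is at most $H\ell^2/2$.

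At a truthful profile $\mathbf t=(t_1,\dots,t_H)$, let $y_i:=z_i/\kappa$ and let $u_i(\mathbf t)$ be member $i$'s expected surplus. With $p$ as in (3), define
$$s_i:=\mathbb E\,\psi'(y_i-t_i),\qquad e_i:=s_i-p,\qquad v_i:=u_i+\tfrac12t_i^2,\qquad x_i:=t_i-s_i.$$
Thus $e_i$ is the normalized gap between the member's expected marginal utility and the efficient price.

**Lemma 1 (Basic inequalities).** *At every profile,*
$$\sum_ie_i^2\le H\ell^2,\tag{6}$$
$$v_j(\mathbf t)\ge v_i(\mathbf t)+x_i(\mathbf t)(t_j-t_i)\quad\text{for all }i,j.\tag{7}$$
*If the mechanism is truthful, then also*
$$v_i(t_i',\mathbf t_{-i})\ge v_i(\mathbf t)+x_i(\mathbf t)(t_i'-t_i)\quad\text{for all }i,\ t_i'.\tag{8}$$

*Proof.* Since $\psi''\ge-1$, a member of type $\tau$ who is given member $i$'s outcome obtains expected surplus at least
$$u_i-s_i(\tau-t_i)-\tfrac12(\tau-t_i)^2.\tag{9}$$
Adding $\tau^2/2$ to (9) gives $v_i+x_i(\tau-t_i)$. Uniform pricing now yields (7), and truthfulness yields (8).

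Welfare equals $\sum_i\psi(y_i-t_i)-|\sum_iy_i|$. This is at most $\sum_if_i(y_i)$, where $f_i(y):=\psi(y-t_i)-py$. Each $f_i$ is maximized at $y=t_i-p$, and at this schedule $|\sum_iy_i|=p\sum_iy_i$. Hence
$$W^*=\sum_i\max f_i=\sum_i\big(\tfrac12p^2-pt_i\big).\tag{10}$$
As $f_i''\ge-1$ on $\mathbb R$, we have $\max f_i-f_i(y)\ge\frac12f_i'(y)^2$. By Jensen's inequality the loss is at least $\frac12\sum_ie_i^2$, which gives (6). ∎

A *ladder* is a set of $n\ge2$ members whose types run from $-R$ to $R$ in equal steps $h=2R/(n-1)$. Their types sum to zero.

**Lemma 2 (Ladders).** *Suppose the profile contains a ladder.*

*(a) For all members $i,j$,* $\ |(u_i+pt_i)-(u_j+pt_j)|\le h(H\ell+R)$.

*(b) If $r\ge h$ and $|t_i|\le R-r$, then* $|e_i|\le r+\ell\sqrt{2hH/r}$.

*Proof.* (a) Sort all members by type. Consecutive members $i,j$ have a gap $\gamma=t_j-t_i\in[0,h]$. Applying (7) in both directions gives
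$$e_j\gamma-\tfrac12\gamma^2\le(u_i+pt_i)-(u_j+pt_j)\le e_i\gamma+\tfrac12\gamma^2.$$
Sum these inequalities along the chain between any two members. The gaps total at most $2R$, and (6) gives $\sum_i|e_i|\le H\ell$. This proves (a).

(b) By (7), $t_j<t_i$ implies $x_j\le x_i$, that is, $e_j\ge e_i-(t_i-t_j)$. At least $\lfloor r/h\rfloor\ge r/(2h)$ ladder members have types in $[t_i-r,t_i)$. If $e_i>r$, then (6) gives
$$\frac r{2h}(e_i-r)^2\le H\ell^2.$$
The case $e_i<-r$ is symmetric. ∎

We now define crowds. Fix a size $m$ and a step $\eta>0$. Choose $N$ such that $\Lambda:=\sum_{l=1}^N1/l\ge6m$, and set $\delta:=mN\eta$. Draw $n_1,\dots,n_{m-1}$ independently with
$$\Pr\{n_j=l\}=\frac1{l\Lambda},\qquad l=1,\dots,N.$$
Members $1,\dots,m$ form a *crowd at $a$* if
$$t_j=a+\eta(n_1+\dots+n_{j-1}),\qquad j=1,\dots,m.$$
Member 1 is the crowd's *leader*. With all other types held fixed, let $F(a)$ be the leader's surplus $u_1$ averaged over the gaps. Since $N$ depends only on $m$, we can make $\delta$ arbitrarily small through $\eta$.

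**Lemma 3 (A crowd acts as one member).** *Let the mechanism be truthful, and let $[a,a+\delta]\subseteq[-R,R]$. Suppose $|s_j-s_0|\le M$ for every $j\le m$ whenever $t_1,\dots,t_m\in[a,a+\delta]$. Then*
$$|F(a+\eta)-F(a)+s_0\eta|\le(4M+5\delta)\eta.$$

*Proof.* Let $\mathbf t$ be the random profile with the crowd at $a$. For $0\le j\le m$, obtain $\mathbf t^j$ by raising the types of members $j+1,\dots,m$ by $\eta$. Then:

- $\mathbf t^m=\mathbf t$;
- $\mathbf t^0$ has the crowd at $a+\eta$;
- for $1\le j<m$, the profile $\mathbf t^j$ is $\mathbf t$ with $n_j$ replaced by $n_j+1$.

All crowd types in these profiles lie in $[a,a+\delta]$. Hence every crowd member's $x_j$ lies within $M':=M+\delta$ of $a-s_0$.

*Step 1: an exact identity.* Define
$$\alpha_j:=\frac{v_j(\mathbf t^{j-1})-v_j(\mathbf t^j)}\eta,\qquad \beta_j:=\frac{v_{j+1}-v_j}{t_{j+1}-t_j},$$
where $\beta_j$ is a function of the profile. The profiles $\mathbf t^{j-1}$ and $\mathbf t^j$ differ only in member $j$'s type. So (8) and (7) give
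$$x_j(\mathbf t^j)\le\alpha_j\le x_j(\mathbf t^{j-1}),\qquad x_j\le\beta_j\le x_{j+1}.\tag{11}$$
Regrouping terms,
$$\eta\sum_{j=1}^m\alpha_j=v_1(\mathbf t^0)+\eta\sum_{j<m}(n_j+1)\beta_j(\mathbf t^j)-v_m(\mathbf t).$$
Also $v_m(\mathbf t)=v_1(\mathbf t)+\eta\sum_{j<m}n_j\beta_j(\mathbf t)$. Together these give
$$\frac{v_1(\mathbf t^0)-v_1(\mathbf t)}\eta=\alpha_1+\sum_{j<m}\big[\alpha_{j+1}-\beta_j(\mathbf t^j)\big]-\sum_{j<m}n_j\big[\beta_j(\mathbf t^j)-\beta_j(\mathbf t)\big].\tag{12}$$
We take expectations over the gaps. Put $\omega:=2M'/\Lambda$.

*Step 2: the last sum.* Condition on all gaps except $n_j$, and let $\beta(l)$ be the value of $\beta_j$ when $n_j=l$. The factor $n_j$ cancels the harmonic weight, so the conditional expectation of the $j$th term is
$$\frac1\Lambda\sum_{l=1}^N[\beta(l+1)-\beta(l)]=\frac{\beta(N+1)-\beta(1)}\Lambda.$$
By (11), its absolute value is at most $\omega$. The expectation of the last sum in (12) therefore lies in $[-m\omega,m\omega]$.

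*Step 3: the middle sum.* The laws of $n_j$ and $n_j+1$ are at total variation distance $1/\Lambda$, because the first has more mass than the second only at the value 1. Let $X_i:=\mathbb E\,x_i(\mathbf t)$. Then
$$|\mathbb E\,x_i(\mathbf t^j)-X_i|\le\omega\qquad\text{for }1\le i,j\le m.$$
By (11), for $j<m$,
$$-2\omega\le\mathbb E\big[\alpha_{j+1}-\beta_j(\mathbf t^j)\big]\le X_{j+1}-X_j+2\omega.$$
The upper bounds telescope, and $X_m-X_1\le2M'$. So the expectation of the middle sum lies in $[-2m\omega,\,2M'+2m\omega]$.

*Step 4: conclusion.* We have $|\alpha_1-(a-s_0)|\le M'$ and $3m\omega\le M'$. Hence the expectation of (12) is within $4M'$ of $a-s_0$. Since $u_1=v_1-t_1^2/2$,
$$F(a+\eta)-F(a)=\mathbb E[v_1(\mathbf t^0)-v_1(\mathbf t)]-a\eta-\tfrac12\eta^2.$$
The claim follows from $\eta\le\delta$. ∎

We can now prove the theorem. Let $R=k^3$. We may assume $\ell\le1$, since otherwise (4) holds.

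*The profiles.* Form two crowds of $m:=\lceil H/k\rceil$ members each, with independent gaps. Place the remaining $n=H-2m$ members on a ladder. With $w:=H/m$, we have
$$k/2\le w\le k,\qquad n-1\ge(1-3/k)H,\qquad hH\le4R.$$
Choose $\eta$ so that $2w/\eta$ is an integer and $\delta\le1/5$.

In *state* $(i,j)$, for $0\le i,j\le k$, the two crowds are at
$$a_i=-R+4k+2iw,\qquad b_j=R-4k-(2j-1)w.$$
Let $A_{ij}$ and $B_{ij}$ be the surpluses of their leaders, averaged over all gaps.

*Each crowd has little effect on its own surplus.* In all these states, and at all positions between them, crowd types lie in $[-R+2k,R-2k]$. Lemma 2(b) with $r=2k$ gives $|e|\le4k$, and hence $|s|\le4k+1$, for every crowd member.

Apply Lemma 3 with $s_0=0$ and $M=4k+1$, conditioning on the other crowd's gaps. Here $4M+5\delta\le17k$. Summing over $2w/\eta$ steps gives
$$|A_{i+1,j}-A_{ij}|\le34kw,\qquad|B_{i,j+1}-B_{ij}|\le34kw.\tag{13}$$

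*The difference of the surpluses tracks the efficient price.* In state $(i,j)$, the average type is within $\delta$ of
$$(a_i+b_j)/w=2(i-j)+1.$$
Thus $|p-\chi_{ij}|\le\delta$, where $\chi_{ij}=1$ for $i\ge j$ and $\chi_{ij}=-1$ for $i<j$. Also $0\le2R-(b_j-a_i)\le4k^2+8k$. Lemma 2(a) therefore gives
$$|A_{ij}-B_{ij}-2R\chi_{ij}|\le E:=h(H\ell+R)+2R\delta+4k^2+8k.\tag{14}$$

*A cycle of states.* For an array $Y$, define
$$\Gamma(Y):=\sum_{j=0}^kY_{jj}-\sum_{j=1}^kY_{j-1,j}-Y_{k0}.$$
This sum has $2k+2$ terms, and $\Gamma(\chi)=2k$. Pair the terms by columns for $A$ and by rows for $B$:
$$\Gamma(A)=\sum_{j=1}^k(A_{jj}-A_{j-1,j})+(A_{00}-A_{k0}),$$
$$\Gamma(B)=\sum_{i=0}^{k-1}(B_{ii}-B_{i,i+1})+(B_{kk}-B_{k0}).$$
By (13), each has absolute value at most $68k^2w\le68R$. Applying $\Gamma$ to (14) gives $4Rk\le136R+(2k+2)E$, so
$$\frac E{2R}\ge\frac{k-34}{k+1}\ge1-\frac{35}k.$$
On the other hand, the definition of $E$ gives
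$$\frac E{2R}\le\frac{H\ell+R}{n-1}+\delta+\frac3k.$$
Let $\delta\to0$ and use $R\le H/k$. We obtain
$$\ell\ge\Big(1-\frac{38}k\Big)\Big(1-\frac3k\Big)-\frac1k\ge1-\frac{42}k.$$
Hence $\ell^2\ge1-84/k$, which is (4).

For the lower bound on $\mathcal L^*(H)$, take $k=\lfloor H^{1/4}\rfloor$. The bound is trivial if $k\le84$. The upper bound is Theorem 1. ∎

### C. Proof of Theorem 3

Suppose one of the two lower bounds fails. Then there is a sequence of mechanisms of that kind with $H\to\infty$ and $\ell\to0$.

In both cases below, the ladder contains a fixed positive fraction of the members. Thus $h\to0$ and $hH$ stays bounded. Lemma 2, with $r=h+\ell$ in part (b), gives
$$u_i+pt_i=u_j+pt_j+o(1),\qquad s_i=p+o(1).\tag{15}$$
The first estimate is uniform over all members and profiles with this ladder. The second is uniform for $t_i$ in any compact subset of $(-R,R)$. We choose $\eta$ so that $\delta\to0$ and the distance moved by a crowd is a multiple of $\eta$.

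*Case 1: profit-neutrality.* Use one crowd of $\lfloor H/2\rfloor$ members at $a\in[0,a^*]$, where $a^*:=\min\{1,R/2\}$. The other members form the ladder. Then $p=a/2+o(1)$.

Apply Lemma 3 with $s_0=a/2$ and $M=o(1)$, and sum over the steps:
$$F(a^*)-F(0)=-\tfrac14(a^*)^2+o(1).$$

By profit-neutrality, $\sum_iu_i=\mathbb EW=W^*-o(H)$. So by (10), the average of $u_i+pt_i$ over all members is $p^2/2+o(1)$. By (15), the leader has $u_1=p^2/2-pa+o(1)$. Therefore
$$F(a^*)-F(0)=-\tfrac38(a^*)^2+o(1).$$
The two expressions contradict each other.

*Case 2: $R>1$.* Choose $\mu\in(0,1/2)$ with $\theta:=1/(2\mu)<R$. Choose $\rho\in(0,1/2)$ with $\theta+2\rho<R$. Use two crowds of $\lfloor\mu H\rfloor$ members, at $a$ and $b$, and put the other members on the ladder. Let $A(a,b)$ and $B(a,b)$ be the leaders' average surpluses.

We have $p=\phi(a+b)+o(1)$, where $\phi(y):=\max\{-1,\min\{\mu y,1\}\}$. Let $\Phi$ be an antiderivative of $\phi$. Set
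$$a_0=\theta-2\rho,\qquad a_1=\theta-\rho,\qquad b_0=\theta+\rho,\qquad b_1=\theta+2\rho,$$
and define the mixed difference
$$DY:=Y(a_1,b_1)-Y(a_0,b_1)-Y(a_1,b_0)+Y(a_0,b_0).$$
Lemma 3 for the first crowd gives
$$A(a_1,b)-A(a_0,b)=-\Phi(a_1+b)+\Phi(a_0+b)+o(1).$$
Hence $DA=-D[\Phi(a+b)]+o(1)$. Lemma 3 for the second crowd gives the same expression for $DB$. Thus $D(A-B)=o(1)$.

However, (15) gives $A-B=\phi(a+b)(b-a)+o(1)$. The factor $\phi(a+b)$ equals $1-\mu\rho$ at $(a_0,b_0)$ and equals 1 at the other three corners. Since $D[b-a]=0$,
$$D(A-B)=-3\mu\rho^2+o(1),$$
a contradiction.

*Zero loss for $R\le1$.* Now $p=\bar t$ at every profile. Announce the Dynamic NEM price, and pay every member the same rebate
$$\frac12\Big(\frac1H\sum_jt_j^2-p^2\Big),$$
computed from the reports. This is uniform pricing, and the resulting schedule is efficient. Direct calculation gives
$$u_i=-pt_i+\frac1{2H}\sum_jt_j^2,\qquad W^*=-\frac{Hp^2}2.$$
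Therefore
$$u_i-W^*=\frac1{2H}\Big[\Big(\sum_{j\ne i}t_j\Big)^2+\sum_{j\ne i}t_j^2\Big],$$
which does not depend on $t_i$.

So this is a Groves mechanism [22]. Under any report, a member's true surplus equals the welfare of the resulting schedule, evaluated at its true type and the others' reports, plus a term it cannot affect. Truth-telling maximizes that welfare. ∎

### D. Proof of Corollary 1

Fix $\sigma$ and $\pi^\pm$, and let $g$ be as in $\mathcal F(2)$. Offer a supply of $3Hg$ to three groups of $H$ bidders, all with valuations on $[0,2g]$. The first group has valuations $d\mapsto V^{t_i}(d-g)$. The other two have fixed constant marginal values $\pi^+$ and $\pi^-$.

Restrict a truthful envy-free auction to the first group. By envy-freeness, equal quantities carry equal payments. Define $P$ by these payments at the assigned net consumptions, and as $+\infty$ elsewhere. This gives a truthful uniform-pricing mechanism on $\mathcal F(2)$.

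If the first group receives $Hg+z_{\mathcal H}$, the largest total value available to the other two groups is exactly $2Hg\pi^+-C(z_{\mathcal H})$. The auction's loss is therefore at least that of the restricted mechanism. Case 2 of Theorem 3 completes the proof. ∎

### E. Proof of Theorem 4

The proof of Theorem 2 used truthfulness only to obtain (13). Repeat that proof with crowds of *identical* members, so that $\delta=0$. In normalized money, $\varepsilon\le4k^3/H$. Since $w\ge k/2$,
$$m\varepsilon\le4k^3/w\le16kw.$$

Let a crowd move from type $a$ to type $a'$, where $|a'-a|=2w$. Change its members' reports one at a time. Throughout, track the expected optimal surplus that type $a'$ would obtain from the announced tariff.

Each change lowers this quantity by at most $\varepsilon$. Otherwise the member concerned, with true type $a'$, would gain more than $\varepsilon$ by reporting $a$.

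Let $u$ and $u'$ be the crowd's surplus before and after the move. The tracked quantity starts at no less than (9) with $\tau=a'$, and it ends at $u'$. Using $|s|\le4k+1$,
$$u'\ge u-2w(4k+1)-2w^2-m\varepsilon\ge u-34kw.$$
Exchanging $a$ and $a'$ gives the reverse inequality. Thus (13) holds, and (4) follows as before.

Under Dynamic NEM, one report changes $p$ by at most $2R/H$. At any price between the NEM rates, a member's optimal net consumption satisfies $|y|\le R+1$. Its gain is therefore at most $2R(R+1)/H\le4R^2/H$ in normalized money. For $R=k^3$, this is $k^6\sigma\Delta^2/H$. ∎
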